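# How Well Does a Noisy Graph Reveal Its Noise Level? A 2-Density Law for Unconditional Graph Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph diffusion model without a timestep input has to read the noise level from one corrupted graph. We determine how accurately this can be done when the clean graphs avoid a fixed subgraph $H$ and are otherwise arbitrary. Let $M$ be the number of vertex pairs and $m_2(H)$ the 2-density of $H$. If $H$ is non-bipartite or $m_2(H)\ge2$, the worst-case posterior variance of the edge-flip rate is
$$M^{-1/\max\{2,\,m_2(H)\}+o(1)}.$$
The same formula gives the minimax squared error and the worst-case per-pair denoising loss from removing the timestep. For $K_r$-free graphs the rate is $M^{-2/(r+1)+o(1)}$, compared with $M^{-1}$ when the flips are observed. The upper bound rests on a container-type theorem that controls the noise over all containers at once. The lower bound constructs $H$-free graphs whose noisy versions are close in total variation to an Erdős–Rényi graph.

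## 1 Introduction

Graph diffusion models learn to undo random edge corruptions, and their denoisers usually receive the noise level as an input [1]. Li and Shen [2] argue that this input can be removed. Their Edge-Flip Posterior Concentration theorem (EFPC) gives posterior variance $O(M^{-1})$ for the flip rate. Their Edge-Target Deviation Bound (ETDB) converts this into a bound on the denoising target, under a Lipschitz assumption.

The proof of EFPC conditions on the number of flipped pairs, which a denoiser does not observe. For graphs of bounded average degree this makes little difference, since almost every observed edge is a flip. For unrestricted graphs it is decisive, since a clean random graph can look exactly like added noise. Any information about the noise level must come from a property of the clean data that noise violates. A forbidden subgraph is a basic example, and it leads to our question: ***If the clean graph contains no copy of $H$, how precisely does one noisy observation determine the flip rate?***

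We answer it through three results: **Reference-Set Estimation (RSE), $H$-Free Noise Imitation (HNI), and Variance–Deviation Equivalence (VDE)**. Together they give the exact exponent for every non-bipartite $H$ and every bipartite $H$ with $m_2(H)\ge2$. The upper bound needs no sparsity, randomness or knowledge of the data distribution. The lower bound holds even when that distribution is exchangeable and known.

## 2 Related Work

**Blind Denoising.** Sun et al. [3] studied the removal of noise conditioning for images. For Gaussian noise, Kadkhodaie et al. [4] prove posterior concentration when the support has small metric entropy. Shen [5] studies minimax estimation of the noise level for a known signal law. Chávez [6] obtains a vanishing risk gap when the energy of the clean data concentrates. For non-bipartite $H$ there are $2^{\Theta(M)}$ $H$-free graphs, with widely varying edge counts, so neither small entropy nor concentrated energy is available here.

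**Noisy and Constrained Graphs.** Chang, Kolaczyk and Yao [7] show that subgraph densities of an unrestricted graph cannot be estimated from one observation with unknown error rates. They use replicates instead. Graph diffusion under structural constraints is studied in [8].

**Containers and Transference.** The closest tool for our upper bound is the container theorem [9, 10]. It covers the $H$-free graphs on $n$ vertices by $\exp(O(n^{2-1/m_2}\log n))$ graphs, each missing a constant fraction of pairs. Scanning their complements with a union bound gives squared error $O(M^{-1/(2m_2)}\log n)$. When $m_2\ge2$, RSE doubles this exponent. Our proof borrows the minimax argument for dense model theorems [11, 12], edge-by-edge transference [13], vertex sampling [14] and chaining [15].

**Shearer's Measure.** Our lower bound uses a hypergraph version of the extremal measure for the Lovász local lemma [16]. Its positivity follows from the zero-free region of Galvin et al. [17]. We include a short proof of the estimates we need.

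## 3 Problem Setting and Preliminaries

**Graph Definition.** Graphs are simple, with vertex set $V=[n]$, and $M=\binom n2$. A graph is $H$-free if it has no subgraph isomorphic to $H$, induced or not. Let $H$ have $v$ vertices and $e$ edges, and put
$$m_2(H)=\max_{F\subseteq H,\ v(F)\ge3}\frac{e(F)-1}{v(F)-2},\qquad m=\max\{2,m_2(H)\},\qquad L=\exp\sqrt{\log n}.$$

**Forward Process.** The noisy graph $\tilde A$ is obtained from $A_0$ by flipping each pair independently with probability $\beta$. Several steps with rates $\beta_i$ amount to one step with $1-2\beta=\prod_i(1-2\beta_i)$.

**Denoising Targets and Risks.** Let $A_0\sim P$ and $\beta\sim\pi$ be independent. The targets with and without noise conditioning are $\mu^{\rm cond}=\mathbb E[A_0\mid\tilde A,\beta]$ and $\bar\mu=\mathbb E[A_0\mid\tilde A]$, viewed in $\mathbb R^M$. Define
$$\mathcal V(P)=\mathbb E\operatorname{Var}(\beta\mid\tilde A),\qquad \mathcal E(P)=\frac1M\,\mathbb E\|\mu^{\rm cond}-\bar\mu\|^2.$$
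Thus $\mathcal E(P)$ is the increase in optimal squared loss per pair when the noise input is removed. The minimax risk is
$$\mathcal R_n(H)=\inf_{\hat\beta}\ \sup_{A_0\ H\text{-free},\ \beta\in[a,b]}\mathbb E\bigl(\hat\beta(\tilde A)-\beta\bigr)^2.$$

## 4 Key Theoretical Results

**Roadmap.** RSE constructs an estimator of $\beta$. HNI shows that its exponent is optimal. VDE transfers both conclusions to denoising.

**Assumptions.**

- **A1. Forbidden Subgraph.** $H$ is fixed and contains a cycle.
- **A2. Prior Regularity.** $\pi$ is supported on a fixed interval $[a,b]\subset(0,1/2)$, where its density is bounded above and bounded away from zero.

Throughout, $n$ is sufficiently large. Constants $c,C>0$ depend only on $H$ and $\pi$, and may change between occurrences.

### 4.1 Reference-Set Estimation (RSE)

If we knew a large set of non-edges, its noisy density would estimate $\beta$. RSE supplies a family of candidate sets that can all be scanned at little statistical cost. Here a graph is identified with a symmetric subset of $V^2$.

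**Theorem 4.1 (RSE).** *There is a family $\mathcal D$ of subsets of $V^2$, depending only on $n$ and $H$, with the following properties.*

1. *Every $D\in\mathcal D$ has $|D|\ge n^2L^{-C}$.*
2. *For every $H$-free graph $A$, some $D\in\mathcal D$ has $|A\cap D|\le n^{2-1/m}L^C$.*
3. *Let $\xi$ be a symmetric matrix with zero diagonal and independent centered entries in $[-1,1]$ above the diagonal. With probability at least $1-\exp(-n)$,*
$$\max_{D\in\mathcal D}\Bigl|\sum_{z\in D}\xi_z\Bigr|\le n^{2-1/m}L^C.$$

*Consequently, for every $H$-free $A_0$ and every $\beta\in[0,1/2]$, the estimator*
$$\hat\beta=\min_{D\in\mathcal D}\frac{|\tilde A\cap D|}{|D|}$$
*satisfies $|\hat\beta-\beta|\le n^{-1/m}L^C$ with probability at least $1-\exp(-n)$.*

Each reference set is built by removing pieces at decreasing density scales. Up to powers of $L$, a piece at scale $q$ is described by $nq^{1-m}$ bits, so its noise contribution is $\sqrt{qn^2\cdot nq^{1-m}}$. This is at most $n^{2-1/m}$ whenever $q\ge n^{-1/m}$. The pieces with long descriptions are small enough to carry little noise (proof in Appendix A).

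### 4.2 $H$-Free Noise Imitation (HNI)

**Theorem 4.2 (HNI).** *Let $p=c\,n^{-1/m_2(H)}(\log n)^{-(v-2)}$. There is an exchangeable law $P_1$ on $H$-free graphs such that, for $A_0\sim P_1$,*
$$\sup_{\beta\in[a,b]}d_{\rm TV}\Bigl(\operatorname{Law}(\tilde A\mid\beta),\ G\bigl(n,\beta+(1-2\beta)p\bigr)\Bigr)\longrightarrow0.$$
*If $H$ is non-bipartite, such a law also exists for $p=c\,n^{-1/2}(\log n)^{-(v-2)}$.*

The second distribution is what the empty graph produces at a higher flip rate. To construct $P_1$, we thin a sparse random graph so that no copy of $H$ survives, while every $H$-free edge set survives with exactly the probability it would have under independent thinning. The only remaining signal comes from whole copies of $H$, and the noise hides it (proof in Appendix B).

### 4.3 Variance–Deviation Equivalence (VDE)

**Theorem 4.3 (VDE).** *For every law $P$ on graphs,*
$$\frac12\mathcal V(P)-\frac1{4M}\ \le\ \mathcal E(P)\ \le\ C\Bigl(\mathcal V(P)+\frac{\log M}{M}\Bigr).$$

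This is a two-sided, per-pair counterpart of ETDB. It needs no Lipschitz assumption on $\mu^{\rm cond}$ (proof in Appendix C).

### 4.4 The 2-Density Law

**Theorem 4.4.** *Suppose that $H$ is non-bipartite or that $m_2(H)\ge2$. Then each of*
$$\mathcal R_n(H),\qquad \sup_P\mathcal V(P),\qquad \sup_P\mathcal E(P),$$
*with suprema over laws on $H$-free graphs, lies between*
$$c\,M^{-1/m}(\log n)^{-2(v-2)}\qquad\text{and}\qquad M^{-1/m}\exp\bigl(C\sqrt{\log n}\bigr).$$

The proof is in Appendix D. Some cases follow.

| Forbidden subgraph | Rate, up to a factor $M^{o(1)}$ |
|---|---|
| Any odd cycle | $M^{-1/2}$ |
| $K_4$ | $M^{-2/5}$ |
| $K_r$ or $K_{r,r}$, with $r\ge3$ | $M^{-2/(r+1)}$ |

**Remark.** The noisy edge density estimates $\beta$ with squared error at most $1/(4M)+(e(A_0)/M)^2$. Hence $\mathcal V=O(M^{-1})$ for graphs with $O(n)$ edges, whatever their degree tails. This covers forbidden forests. It also shows that the slowdown suggested heuristically in [2] for scale-free graphs does not occur at bounded average degree.

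## 5 Conclusion

For graphs with a forbidden subgraph, the 2-density determines the worst-case value of the noise input, under the hypothesis of Theorem 4.4. That value vanishes polynomially per pair, but its exponent tends to zero as the forbidden clique grows. It remains open whether an efficient estimator attains the optimal exponent for $K_4$-free graphs, and what the exponent is for $C_4$.

## Appendix A: Detailed Proof for Reference-Set Estimation (RSE)

We show that a sequence of progressively sparser sets, starting at $V^2$ and ending inside an $H$-free graph, must fail a test with a short description. Minimax duality then turns the tests into a reference set.

Write $d(B)$ for the density of a set $B$ in its ambient product space. For functions on $V^2$, write $\langle\nu,\phi\rangle=n^{-2}\sum_z\nu(z)\phi(z)$.

### Step 1: Weighted covers under vertex sampling

Let $\mathcal L\subseteq\prod_{i\in I}\Omega_i$, and let positive weights $u_W$ be given for some subsets $W\subseteq I$. A *cover* of $\mathcal L$ consists of sets $B_W\subseteq\Omega_W:=\prod_{i\in W}\Omega_i$ such that every $y\in\mathcal L$ has $y_W\in B_W$ for some $W$. Define
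$$\tau_u(\mathcal L)=\min_{\text{covers}}\sum_Wu_W\,d(B_W).$$
The space $\Omega_\emptyset$ is a single point, so $\tau_u\le u_\emptyset$ when $W=\emptyset$ is allowed.

**Lemma A.1.** *Let $|I|=\ell$. Suppose weights are given for all $W\subseteq I$, with $u_{W'}\le s^{|W'\setminus W|}u_W$ whenever $W\subseteq W'$. Sample independent uniform vertices $y_{i,t}\in V$ for $i\in I$ and $t\in[s]$. For $\alpha\in[s]^I$, put $y(\alpha)=(y_{i,\alpha_i})_i$. For $\mathcal L\subseteq V^I$, put $\hat{\mathcal L}=\{\alpha:y(\alpha)\in\mathcal L\}$. Then*
$$\mathbb E\,\tau_u(\hat{\mathcal L})\le\tau_u(\mathcal L)\le4\cdot8^\ell\,\mathbb E\,\tau_u(\hat{\mathcal L}).$$

*Proof.* Pulling back an optimal cover proves the first inequality.

For the second, relax covers to functions $b_W\ge0$ with $\sum_Wb_W(y_W)\ge1$ on $\mathcal L$. The sets $\{b_W\ge2^{-\ell}\}$ form a cover, so the relaxed optimum is at least $2^{-\ell}\tau_u(\mathcal L)$. Linear programming duality gives $\lambda\ge0$ supported on $\mathcal L$ such that, for uniform $y\in V^I$,
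$$\mathbb E\lambda(y)\ge2^{-\ell}\tau_u(\mathcal L),\qquad \mathbb E[\lambda(y)\mid y_W]\le u_W\quad\text{for all }W.$$

Let $\Lambda_W(\alpha_W)$ be the average of $\lambda(y(\alpha'))$ over all $\alpha'$ with $\alpha'_W=\alpha_W$. The fraction of these $\alpha'$ that agree with $\alpha$ exactly on $W'\supseteq W$ is at most $s^{-|W'\setminus W|}$. Hence
$$\mathbb E[\Lambda_W(\alpha_W)\mid y(\alpha)]\le\sum_{W'\supseteq W}s^{-|W'\setminus W|}u_{W'}\le2^\ell u_W.$$

Call $\alpha$ *light* if $\Lambda_W(\alpha_W)\le2\cdot4^\ell u_W$ for all $W$. By Markov's inequality, $\alpha$ is light with probability at least $1/2$ given $y(\alpha)$. Every cover $(\hat B_W)$ of $\hat{\mathcal L}$ satisfies
$$s^{-\ell}\sum_{\alpha\text{ light}}\lambda(y(\alpha))\le2\cdot4^\ell\sum_Wu_W\,d(\hat B_W).$$
Minimize the right side and take expectations. The left side has expectation at least $\frac12\mathbb E\lambda(y)$. ∎

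### Step 2: Scales and tests

Set
$$C_0=4\cdot8^v,\qquad \varepsilon=L^{-1-e\log(4C_0)},\qquad q_j=L^{-j},$$
$$s_j=\lceil q_j^{-m}L^v\rceil,\qquad N_j=nq_j^{1-m}L^{v^2}/\varepsilon,\qquad K_j=LN_j.$$
Let $k$ be the largest integer with $L^{km}\le n\varepsilon^3L^{-v^2-2}$. Then $1\le k\le\sqrt{\log n}$, and for $0\le j\le k$,
$$n^{-1/m}\le q_k\le n^{-1/m}L^C,\qquad s_j\le n,\qquad n\le K_j\le\frac{\varepsilon^2q_jn^2}{L},\qquad(4C_0)^{ke}\varepsilon<1.\tag{1}$$

Label the vertices of $H$ by $[v]$. For $T\subseteq E(H)$, let $T[U]$ be the set of edges of $T$ inside $U$. For $U\subseteq[v]$ with $|U|\ge2$, define
$$w_U^{j,T}=q_j^{-1-m(|U|-2)}L^{|T[U]|}.$$
The set $U$ spans at most $1+m(|U|-2)$ edges of $H$, so
$$w_U^{j,E(H)}\le w_U^{j+1,\emptyset}.\tag{2}$$
This is where the 2-density enters.

Fix $j<k$, a set $T$, and an edge $f\in E(H)\setminus T$. Put $I=[v]\setminus f$ and
$$u_W=q_j^{-m|W|}L^{|T[f\cup W]|}\qquad(W\subseteq I).$$
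These weights satisfy the hypothesis of Lemma A.1 with $s=s_j$, and $u_\emptyset=1$. Let $\Omega_i=V$ for $i\in f$ and $\Omega_i=[s_j]$ for $i\in I$.

A *description* consists of a set $\hat G_{f'}\subseteq\Omega_{f'}$ for each edge $f'\ne f$, and a set $\hat B_U\subseteq\Omega_U$ for each $U\not\supseteq f$ with $|U|\ge2$. Its size is the sum of the sizes of these sets. It defines the test $\hat\phi:V^2\to[0,1]$ given by
$$\hat\phi(z)=\tau_u\bigl(\{\alpha\in[s_j]^I:\ (z,\alpha)_{f'}\in\hat G_{f'}\ \forall f'\ne f,\ \ (z,\alpha)_U\notin\hat B_U\ \forall U\not\supseteq f\}\bigr).$$

Let $\Phi_j$ consist of the zero function and all tests with a description of size at most $N_j$, over all choices of $T$ and $f$. There are at most $Cn^v$ possible tuples, so
$$\log|\Phi_j|\le CN_j\log n\le K_j.$$

### Step 3: An $H$-free graph has no ladder

A *ladder into $A$* is a sequence $G^0,\dots,G^k\subseteq V^2$ with $G^0=V^2$, $G^k\subseteq A$, $d(G^j)\le2q_j$, and
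$$\bigl\langle q_j^{-1}1_{G^j}-q_{j+1}^{-1}1_{G^{j+1}},\phi\bigr\rangle\le\varepsilon\qquad(j<k,\ \phi\in\Phi_j).\tag{3}$$
The sets need not be nested or symmetric.

**Lemma A.2.** *There is no ladder into an $H$-free graph.*

*Proof.* Suppose there is one. Given $j$ and $T$, assign $G_f=G^{j+1}$ to the edges $f\in T$ and $G_f=G^j$ to the other edges. Reading each $x_f$ in increasing order of indices, put
$$t(j,T)=\tau_{w^{j,T}}\bigl(\{x\in V^{[v]}:x_f\in G_f\text{ for all }f\in E(H)\}\bigr).$$

The union bound gives $t(0,\emptyset)\ge1$, and (2) gives $t(j,E(H))\le t(j+1,\emptyset)$. Since $A$ is $H$-free, every tuple counted at $(k,\emptyset)$ has two equal coordinates. Covering by diagonals gives
$$t(k,\emptyset)\le\binom v2\frac{L^k}{n}\le\varepsilon.$$

We claim that, for $j<k$ and $f\notin T$,
$$t':=t(j,T\cup\{f\})\le1\quad\Longrightarrow\quad t(j,T)\le C_0(t'+3\varepsilon).\tag{4}$$
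Applying (4) backwards $ke$ times gives $t(0,\emptyset)\le(4C_0)^{ke}\varepsilon<1$, with the hypothesis of (4) holding throughout by (1). This contradiction will prove the lemma.

To prove (4), write $q=q_j$, $s=s_j$, $\nu=q^{-1}1_{G^j}$ and $\nu'=Lq^{-1}1_{G^{j+1}}$. Take a cover $(B_U)$ attaining $t'$. Let $t_0$ be the part of its cost coming from sets $U\not\supseteq f$. These sets have the same weights for $T$ and $T\cup\{f\}$. The remaining weights are
$$w^{j,T}_{f\cup W}=u_W/q,\qquad w^{j,T\cup\{f\}}_{f\cup W}=Lu_W/q.$$

For $z\in V^2$, define
$$\mathcal L_z=\{y\in V^I:\ (z,y)_{f'}\in G_{f'}\ \forall f'\ne f,\ \ (z,y)_U\notin B_U\ \forall U\not\supseteq f\}$$
and $\phi(z)=\tau_u(\mathcal L_z)$. For each $z\in G^{j+1}$, the slices at $z$ of the sets $B_{f\cup W}$ cover $\mathcal L_z$. Conversely, optimal covers of $\mathcal L_z$ for $z\in G^j$, together with the sets $B_U$ for $U\not\supseteq f$, form a cover at $(j,T)$. Therefore
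$$t'\ge t_0+\langle\nu',\phi\rangle,\qquad t(j,T)\le t_0+\langle\nu,\phi\rangle.\tag{5}$$

Sample $s$ vertices for each $i\in I$, as in Lemma A.1. Pulling back the sets $G_{f'}$ and $B_U$ gives a description whose test is $\hat\phi(z)=\tau_u(\hat{\mathcal L}_z)$. We bound its size.

A set $U\not\supseteq f$ contains at most one vertex of $f$, so $|\Omega_U|\le ns^{|U|-1}$. Also $t'\le1$ implies $d(B_U)\le q^{1+m(|U|-2)}$. Thus
$$\mathbb E|\hat B_U|\le nsq\,(sq^m)^{|U|-2},\qquad\mathbb E|\hat G_{f'}|\le2nsq.$$
Since $sq^m\le2L^v$, the expected size is at most $Cnq^{1-m}L^{v(v-1)}\le\varepsilon N_j$. Hence $\hat\phi\in\Phi_j$ with probability at least $1-\varepsilon$.

On that event we use (3). Otherwise we use $\langle\nu,\hat\phi\rangle\le2$. The two inequalities of Lemma A.1 now give
$$\langle\nu,\phi\rangle\le C_0\,\mathbb E\langle\nu,\hat\phi\rangle\le C_0\bigl(\mathbb E\langle\nu',\hat\phi\rangle+3\varepsilon\bigr)\le C_0\bigl(\langle\nu',\phi\rangle+3\varepsilon\bigr).$$
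Together with (5), this proves (4). ∎

### Step 4: Minimax duality

Fix an $H$-free graph $A$. Call functions $(\nu_0,\dots,\nu_k)$ on $V^2$ *admissible* if
$$\nu_0=1,\qquad0\le\nu_j\le1/q_j,\qquad\langle\nu_j,1\rangle\le1,\qquad\operatorname{supp}\nu_k\subseteq A.$$

No admissible sequence satisfies $\langle\nu_j-\nu_{j+1},\phi\rangle\le\varepsilon/2$ for all $j<k$ and $\phi\in\Phi_j$. To see this, put each $z$ in $G^j$ independently with probability $q_j\nu_j(z)$. For any $\phi:V^2\to[0,1]$, Bernstein's inequality gives
$$\Pr\bigl(|\langle q_j^{-1}1_{G^j}-\nu_j,\phi\rangle|>\varepsilon/4\bigr)\le2\exp(-\varepsilon^2q_jn^2/40).$$
At level $j$ we need this for the constant $1$ and the tests in $\Phi_{j-1}$ and $\Phi_j$, where defined. These are at most $3\exp K_j$ functions. By (1) and a union bound, some outcome would be a ladder, contradicting Lemma A.2.

The admissible sequences form a nonempty compact convex set, and $0\in\Phi_j$. The minimax theorem therefore gives $g_j\in\operatorname{conv}\Phi_j$ such that
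$$\sum_{j<k}\langle\nu_j-\nu_{j+1},g_j\rangle\ge\varepsilon/2$$
for every admissible sequence. Put $h_j=g_{j-1}-g_j$ for $1\le j<k$, and $h_k=1_Ag_{k-1}$. The inequality becomes
$$\langle1,g_0\rangle-\sum_{j=1}^k\langle\nu_j,h_j\rangle\ge\varepsilon/2.\tag{6}$$

Let $\lambda_j$ be the least $\lambda\ge0$ with $d(\{h_j>\lambda\})\le q_j$. Take $\nu_j=1/q_j$ on $\{h_j>\lambda_j\}$. If $\lambda_j>0$, then $d(\{h_j\ge\lambda_j\})>q_j$, so we can extend $\nu_j$ to $\{h_j=\lambda_j\}$, with values at most $1/q_j$, to make its mean $1$. Set $\nu_j=0$ elsewhere. This sequence is admissible, and
$$\langle\nu_j,h_j\rangle=\lambda_j+q_j^{-1}\langle1,(h_j-\lambda_j)_+\rangle\ge\langle1,\max(h_j,\lambda_j)\rangle.$$

By (6), the function $\psi=g_0-\sum_{j=1}^k\max(h_j,\lambda_j)$ has mean at least $\varepsilon/2$. Since $\psi\le1$, the set $Y=\{\psi>\varepsilon/4\}$ has density at least $\varepsilon/4$. On $Y$, for every $j<k$,
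$$g_j=g_0-\sum_{i\le j}h_i>\frac\varepsilon4+\sum_{i>j}\lambda_i.\tag{7}$$

### Step 5: The reference sets

Let $\eta=\varepsilon/(8k)$ and $r=\lceil2\eta^{-2}\log n\rceil\le L^C$. Let $\mathcal S_j$ be the family of superlevel sets of averages of $r$ members of $\Phi_j$, with repetition allowed. A function on $V^2$ has at most $n^2+1$ superlevel sets, so $\log|\mathcal S_j|\le2rK_j$.

Given $S_j\in\mathcal S_j$ for $j<k$, put $D_j=S_0\cap\dots\cap S_j$. Define $\mathcal D$ to consist of all sets $D_{k-1}$ arising from choices with
$$d(D_{k-1})\ge\varepsilon/4,\qquad d(D_{j-1}\setminus D_j)\le q_j\quad(1\le j<k).$$
This family does not depend on $A$, and it has property 1.

For property 2, take the functions $g_j$ from Step 4. Sampling from their convex combinations and applying Hoeffding's inequality gives averages $\tilde g_j$ of $r$ tests with $\|\tilde g_j-g_j\|_\infty\le\eta$. Choose
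$$S_j=\Bigl\{\tilde g_j>\sum_{i>j}\lambda_i+(2k-2j-1)\eta\Bigr\}.$$
Then:

- By (7), $Y\subseteq D_{k-1}$, so $d(D_{k-1})\ge\varepsilon/4$.
- On $S_{j-1}\setminus S_j$ we have $h_j>\lambda_j$, so $d(D_{j-1}\setminus D_j)\le q_j$.
- On $A\cap S_{k-1}$ we have $h_k>\lambda_k$, so $d(A\cap D_{k-1})\le q_k$.

Thus $D_{k-1}\in\mathcal D$, and property 2 follows from (1).

### Step 6: Chaining

Every $D\in\mathcal D$ has the decomposition
$$1_D=1_{D_0}-\sum_{j=1}^{k-1}1_{D_{j-1}\setminus D_j}.$$
For $0\le j<k$, the $j$th piece has size at most $q_jn^2$ and ranges over at most $\exp(2krK_j)$ sets. For a fixed nonempty $B\subseteq V^2$, Hoeffding's inequality gives
$$\Pr\Bigl(\Bigl|\sum_{z\in B}\xi_z\Bigr|>x\Bigr)\le2\exp\bigl(-x^2/(4|B|)\bigr).$$
So with probability at least $1-\exp(-n)$, every piece at every level $j$ has noise sum at most
$$4\sqrt{q_jn^2\,krK_j}\le n^2\sqrt{q_j^{2-m}/n}\;L^C\le n^{2-1/m}L^C$$
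in absolute value. The last inequality uses $m\ge2$ and $q_j\ge n^{-1/m}$. Summing over $j$ proves property 3.

Finally, fix $A_0$ and $\beta$, and take $\xi=\tilde A-\mathbb E\tilde A$. Allowing for diagonal pairs,
$$|\tilde A\cap D|=\beta|D|+(1-2\beta)|A_0\cap D|+\sum_{z\in D}\xi_z+O(n).$$
Properties 1 and 3 give $\hat\beta\ge\beta-n^{-1/m}L^C$. The set supplied by property 2 gives $\hat\beta\le\beta+n^{-1/m}L^C$. ∎

## Appendix B: Detailed Proof for $H$-Free Noise Imitation (HNI)

Here graphs are sets of unordered pairs. Put $\theta=c(\log n)^{-(v-2)}$ and $p_0=n^{-1/m_2(H)}$, so that $p=\theta p_0$.

In Steps 1–4 we replace $H$ by a subgraph attaining $m_2$, keeping $\theta$ fixed. This strengthens the conclusion and does not increase $v$. We may therefore assume $e-1=m_2(v-2)$.

### Step 1: A host graph with few overlapping copies

Let $G\sim G(n,p_0)$. For a pair $z$, let $N_z$ count the copies $F\ni z$ of $H$ in $K_n$ with $F\setminus\{z\}\subseteq G$. Expand $\mathbb EN_z^r$ as a sum over sequences of $r$ copies.

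The earlier copies in a sequence, together with $z$, span at most $rv$ vertices. There are at most $v!(rv)^{u-2}n^{v-u}$ choices for a next copy using exactly $u\ge2$ of them. Such a copy has at least $e-1-m_2(u-2)=m_2(v-u)$ new edges, which contribute a factor at most $n^{-(v-u)}$. Hence
$$\mathbb EN_z^r\le(Cr^{v-2})^r.$$

Take $r=\lceil3\log n\rceil$ and apply Markov's inequality. With probability at least $1-1/n$, every edge of $G$ lies in at most $\Delta=C(\log n)^{v-2}$ copies of $H$. Call such graphs *good*. Subgraphs of good graphs are good. Choose $c$ so that $\theta\le1/(4e^2\Delta)$.

### Step 2: Thinning with prescribed moments

Consider a finite ground set and a list of nonempty subsets, called constraints. Assume each constraint has size at most $e$ and each element lies in at most $\Delta$ constraints. Let $\mathcal K$ be the family of sets containing no constraint.

Write $\mathcal K-S$ for its restriction to the elements outside $S$. For $S\in\mathcal K$, write $\mathcal K/S=\{X:X\cap S=\emptyset,\ X\cup S\in\mathcal K\}$. Both are families of the same kind. Put
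$$Z(\mathcal K)=\sum_{S\in\mathcal K}(-\theta)^{|S|}.$$

**Lemma B.1.** *We have $Z(\mathcal K)>0$, and:*

*(a) $(1-2\theta)Z(\mathcal K-z)\le Z(\mathcal K)\le Z(\mathcal K-z)$ for every element $z$.*

*(b) $Z(\mathcal K/F)\le2Z(\mathcal K-F)$ for every nonempty $F\in\mathcal K$ with $|F|\le e$.*

*Proof.* Induct on the size of the ground set. For the empty ground set, $Z=1$.

For (b), let $N$ consist of the elements outside $F$ that share a constraint with an element of $F$. Then $|N|\le e^2\Delta$ and $(\mathcal K/F)-N=(\mathcal K-F)-N$. Applying (a) on smaller ground sets gives
$$Z(\mathcal K/F)\le Z\bigl((\mathcal K-F)-N\bigr)\le(1-2\theta)^{-|N|}Z(\mathcal K-F)\le2Z(\mathcal K-F).$$

For (a), if $\{z\}\notin\mathcal K$ then $Z(\mathcal K)=Z(\mathcal K-z)$. Otherwise use (b) and the identity $Z(\mathcal K)=Z(\mathcal K-z)-\theta Z(\mathcal K/z)$. Positivity follows from (a). ∎

Define $\sigma_{\mathcal K}(X)=\theta^{|X|}Z(\mathcal K/X)$ for $X\in\mathcal K$, and zero otherwise. Möbius inversion gives
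$$\sum_{X\supseteq S}\sigma_{\mathcal K}(X)=\theta^{|S|}1\{S\in\mathcal K\}.\tag{8}$$
In particular, $\sigma_{\mathcal K}$ is a probability measure. For $F$ as in (b), applying (b) to $\mathcal K/X$ for each $X\in\mathcal K/F$ gives
$$\sigma_{\mathcal K/F}\le2\sigma_{\mathcal K-F}\quad\text{pointwise}.\tag{9}$$

To define $P_1$, first draw $G$. If it is not good, output the empty graph. Otherwise sample from $\sigma_{\mathcal K}$, with ground set $G$ and all copies of $H$ in $G$ as constraints. This law is exchangeable and supported on $H$-free graphs.

### Step 3: Derivatives of a noisy test

Fix $\beta\in[a,b]$ and a test $\varphi:\{0,1\}^M\to[0,1]$. Regard $h(X)=\mathbb E[\varphi(\tilde A)\mid A_0=X]$ as a multilinear polynomial. For a set $F$ of $e$ pairs, its mixed derivative is
$$\partial_Fh(X)=\Bigl(\frac{1-2\beta}{\sqrt{\beta(1-\beta)}}\Bigr)^e\,\mathbb E\Bigl[\varphi(\tilde A)\prod_{z\in F}\frac{\tilde A_z-\beta-(1-2\beta)X_z}{\sqrt{\beta(1-\beta)}}\ \Big|\ A_0=X\Bigr].$$
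Given $A_0=X$, these products are orthonormal. Bessel's inequality gives $\sum_F(\partial_Fh(X))^2\le C$. There are at most $n^v$ copies of $H$ in $K_n$, so for every graph $X$,
$$\sum_{F\cong H}|\partial_Fh(X)|\le Cn^{v/2}.\tag{10}$$

### Step 4: Switching on the constraints

Let $\mathcal A$ contain each copy of $H$ in $K_n$ independently with probability $\lambda$, independently of $G$. Let $\mathcal K(G,\mathcal A)$ be the family of subsets of $G$ containing no member of $\mathcal A$. Writing $\sigma[h]$ for an expectation, set
$$\Psi(\lambda)=\mathbb E\bigl[1\{G\text{ good}\}\,\sigma_{\mathcal K(G,\mathcal A)}[h]\bigr].$$
Up to errors of $1/n$, $\Psi(0)$ is the mean of $h$ under $G(n,p)$, and $\Psi(1)$ is its mean under $P_1$.

Fix a good $G$ and a copy $F\subseteq G$, and let $\mathcal K=\mathcal K(G,\mathcal A\setminus\{F\})$. Then $F\in\mathcal K$, and
$$\sigma_{\mathcal K(G,\mathcal A\cup\{F\})}[h]-\sigma_{\mathcal K}[h]=-\theta^e\,\sigma_{\mathcal K/F}[\partial_Fh].$$
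Indeed, on the monomial $\prod_{z\in S}X_z$, both sides equal $-\theta^{|S|}1\{F\subseteq S\in\mathcal K\}$ by (8).

Differentiate in $\lambda$, apply (9), and use $\mathcal K-F=\mathcal K(G\setminus F,\mathcal A)$:
$$|\Psi'(\lambda)|\le2\theta^e\sum_{F\cong H}\mathbb E\Bigl[1\{F\subseteq G,\ G\text{ good}\}\,\sigma_{\mathcal K(G\setminus F,\mathcal A)}\bigl[|\partial_Fh|\bigr]\Bigr].$$

In each summand substitute $G'=G\setminus F$. This map is injective, $G'$ is good, and $\Pr(G)\le(2p_0)^e\Pr(G')$. Every summand is then bounded by an expectation under one common measure, so (10) applies:
$$|\Psi'(\lambda)|\le2(2\theta p_0)^e\,\mathbb E\Bigl[1\{G\text{ good}\}\,\sigma_{\mathcal K(G,\mathcal A)}\Bigl[\sum_{F\cong H}|\partial_Fh|\Bigr]\Bigr]\le C\theta^ep_0^e\,n^{v/2}.$$

The inequality $p_0^en^{v/2}\le1$ is equivalent to $e(v-4)+v\ge0$. This is clear for $v\ge4$, and it holds for $v=3$ because then $e\le3$. Since $\varphi$ was arbitrary, the total variation distance is at most $C\theta^e+2/n$, which tends to zero.

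### Step 5: The non-bipartite case

We use the standard second-moment argument for a planted partition (compare [18]). Give the vertices independent uniform signs $s_i$, and join opposite signs independently with probability $2p$. The resulting graph is bipartite, hence $H$-free.

Put $p'=(1-2\beta)p$, $\rho=\beta+p'$ and $\kappa=p'^2/(\rho(1-\rho))$. Given the signs, the noisy edges are independent with probabilities $\rho-p's_is_j$. With an independent copy $s'$ of the signs, the $\chi^2$-divergence from $G(n,\rho)$ satisfies
$$1+\chi^2=\mathbb E\prod_{i<j}(1+\kappa s_is_js_i's_j')\le\mathbb E\exp\Bigl(\frac\kappa2\Bigl(\sum_is_is_i'\Bigr)^2\Bigr)\le(1-\kappa n)^{-1/2}.$$
For the stated $p$ we have $\kappa n\to0$ uniformly in $\beta$. ∎

## Appendix C: Detailed Proof for Variance–Deviation Equivalence (VDE)

### Step 1: The lower bound

Let $K$ be the number of flipped pairs. Then
$$\mathbb E[K/M\mid\tilde A,\beta]-\mathbb E[K/M\mid\tilde A]=\frac1M\sum_z(1-2\tilde A_z)(\mu_z^{\rm cond}-\bar\mu_z).$$
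By Cauchy–Schwarz, the right side has $L^2$ norm at most $\sqrt{\mathcal E}$. Also,
$$\bigl\|\mathbb E[K/M\mid\tilde A,\beta]-\beta\bigr\|_{L^2}\le\|K/M-\beta\|_{L^2}\le\frac1{2\sqrt M}.$$
Using $\mathbb E[K/M\mid\tilde A]$ as an estimator of $\beta$ gives $\sqrt{\mathcal V}\le\sqrt{\mathcal E}+1/(2\sqrt M)$. Squaring gives $\mathcal V\le2\mathcal E+1/(2M)$.

### Step 2: Leave-one-out prediction

Let $\gamma_z=\Pr(\tilde A_z=1\mid\tilde A_{-z},\beta)$. We use the classical entropy dissipation identity to construct functions $\bar\gamma_z$ of $\tilde A$ alone with
$$\sum_z\mathbb E(\gamma_z-\bar\gamma_z)^2\le C\log M.\tag{11}$$

Write $1-2\beta=\exp(-2t)$, so that each pair flips at rate one. The prior of $t$ has bounded density on an interval $[t_a,t_b]$ with $t_a>0$. Let $\rho_t$ be the law of the noisy graph at time $t$, and put
$$Q_s=\frac1{t_b}\int_0^{t_b}\rho_{t+s}\,dt,\qquad J(s)=\frac1{t_b}\int_0^{t_b}\operatorname{KL}(\rho_{t+s}\|Q_s)\,dt.$$
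The quantity $J(s)$ is the mutual information between a uniform time and the noisy graph. These are conditionally independent given $K\in\{0,\dots,M\}$, so $0\le J(s)\le\log(M+1)$. By the mean value theorem, some $s\in[t_a/2,t_a]$ has $-J'(s)\le C\log M$. Fix this $s$, and set $\bar\gamma_z=Q_s(y_z=1\mid y_{-z})$.

Let $y^z$ be $y$ with pair $z$ flipped. Put $f=\rho_{t+s}/Q_s$ and $R_z(y)=f(y^z)/f(y)$. Both measures solve $\dot\rho(y)=\sum_z(\rho(y^z)-\rho(y))$, so
$$-\frac{\partial}{\partial s}\operatorname{KL}(\rho_{t+s}\|Q_s)=\sum_z\mathbb E_{\rho_{t+s}}[R_z-1-\log R_z]\ge\sum_z\mathbb E_{\rho_{t+s}}(\sqrt{R_z}-1)^2.$$
Given $y_{-z}$, the contribution of $y_z=1$ to the $z$th expectation on the right is
$$\frac{\bigl(\sqrt{(1-\gamma_z)\bar\gamma_z}-\sqrt{\gamma_z(1-\bar\gamma_z)}\bigr)^2}{1-\bar\gamma_z}\ge(\gamma_z-\bar\gamma_z)^2.$$
The inequality holds because the two square roots sum to at most one. Integrating over $t$ proves (11), since $[s,s+t_b]\supseteq[t_a,t_b]$ and the prior density is bounded.

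### Step 3: The upper bound

Bayes' rule gives the usual conversion from leave-one-out prediction to denoising (see [19]). It reads $\mu_z^{\rm cond}=\Gamma_{\tilde A_z}(\beta,\gamma_z)$, where
$$\Gamma_1(\beta,\gamma)=\frac{(1-\beta)(\gamma-\beta)}{(1-2\beta)\gamma},\qquad\Gamma_0(\beta,\gamma)=\frac{\beta(\gamma-\beta)}{(1-2\beta)(1-\gamma)}.$$
Both functions are $C$-Lipschitz on $[a,b]\times[a,1-a]$, which contains $(\beta,\gamma_z)$.

Substitute $\mathbb E[\beta\mid\tilde A]$ for $\beta$, and substitute $\bar\gamma_z$ clipped to $[a,1-a]$ for $\gamma_z$. By (11), the resulting function of $\tilde A$ has expected squared distance at most $C(M\mathcal V+\log M)$ from $\mu^{\rm cond}$. The target $\bar\mu$ minimizes this distance among all functions of $\tilde A$. ∎

## Appendix D: Detailed Proof for the 2-Density Law

For every law $P$ on $H$-free graphs, RSE gives
$$\mathcal V(P)\le\mathcal R_n(H)\le n^{-2/m}L^C+\exp(-n).$$

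For the lower bound, the hypothesis on $H$ lets us apply HNI with $p=c\,n^{-1/m}(\log n)^{-(v-2)}$. Let $P_0$ be the point mass at the empty graph, and put $P=(P_0+P_1)/2$ and $\delta=(1-2b)p/2$. For any estimator, let $\operatorname{err}_i(\beta)$ be its probability of an error of at least $\delta$ under $P_i$ at rate $\beta$.

For $\beta\in[a,b-p]$, the rate $\beta'=\beta+(1-2\beta)p$ lies in $[a,b]$ and satisfies $\beta'-\beta\ge2\delta$. HNI gives, uniformly in $\beta$,
$$\operatorname{err}_1(\beta)+\operatorname{err}_0(\beta')\ge1-o(1).$$
Integrate over $\beta$, using $d\beta'=(1-2p)\,d\beta$ and the lower bound on the prior density. Under $P$ and $\pi$, every estimator errs by at least $\delta$ with probability at least $c$. Thus $\mathcal V(P)\ge cp^2$.

Since $m\ge2$, we have $p^2\gg(\log M)/M$. VDE therefore transfers both bounds to $\mathcal E$, and $M\asymp n^2$ completes the proof. ∎

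## Appendix E: Limitations

- **Remaining bipartite cases.** For bipartite $H$ with $1<m_2(H)<2$, such as even cycles, the proofs only place the rate between $M^{-1/m_2(H)-o(1)}$ and $M^{-1/2+o(1)}$.
- **Computation and finite sizes.** The estimator scans an exponentially large family. The factor $\exp(C\sqrt{\log n})$ makes the guarantee asymptotic.
- **Scope.** The rates are worst-case, and a particular $H$-free distribution may be much easier. They concern optimal one-step targets at flip rates bounded away from $0$ and $1/2$. They do not bound the error of a multi-step sampler.
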